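\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Reg}{Reg}

\title{Prior-Free Resource Allocation for Online Estimation\\ of Bernoulli Processes: The Price of Not Knowing the Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider an agent that monitors $n$ coins, observes one of them per step, and pays the squared error of its estimates of all the biases at each of $h$ steps. When the biases are drawn from a known prior, this is a partially observable Markov decision process, and an optimal planner uses the prior to choose both its observations and its estimates. We ask what it costs not to know the prior. For any fixed $\epsilon>0$, we give a polynomial-time policy, which needs neither the prior nor the horizon, whose regret against the optimal planner is $O(n^{\epsilon}(n^{5/3}+n^{5/4}h^{1/4}))$, uniformly over all priors on $[0,1]$ and all $n\le h\le n^3$. We also show that every policy has worst-case regret $\Omega(n^{5/3}+\sqrt{nh}/\log n)$. The minimax regret is therefore $n^{5/3+o(1)}$ at every horizon between $n$ and $n^{5/3}$. Moreover, the $\tO(n^2)$ regret of round robin can be improved by a power of $n$ exactly when $h$ is smaller than $n^3$ by a power of $n$. In contrast, the greedy policy can have regret $\Omega(n^2)$ even when it is given the prior.
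\end{abstract}

\section{Introduction}
This paper asks whether an agent that monitors many hidden variables without a model can do as well as an optimal planner that has the true model. The hidden variables are the biases of $n$ coins. At each step the agent reports an estimate of every bias, pays the total squared error, and chooses one coin to observe.

The question comes from active perception, where such tasks are commonly solved by planning in a partially observable Markov decision process (POMDP) \cite{spaan}. Satsangi \cite{satsangi} pointed out that planning requires a model, and proposed the coin problem as a setting in which to understand optimal online learning. That paper proves that, for known biases and sample-mean estimates, a greedy sequence is the best fixed sequence of actions. It leaves adaptive policies open and does not compare learning with planning.

We make that comparison. The model is a prior $G$ from which the biases are drawn. The planner knows $G$ and the horizon $h$, and may use any adaptive policy and any estimates. The learner knows nothing about $G$ and has a single run with the $n$ coins. Its regret is the difference between the two cumulative losses. The natural scale is $n^2$. Round robin with sample means always has loss $O(n^2\log(2h/n))$, and under the uniform prior the planner's loss is already of order $n^2$ when $h=n$.

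The main difficulty is that the value of an observation is never observed. The value of the next toss of a coin depends on the law of the next \emph{two} tosses, so a learner that samples exactly as the planner would may be unable to tell whether it is acting well. Our contributions, for $n\le h\le n^3$, are the following.
\begin{itemize}
\item We bound the excess loss of any policy by the cost of its superfluous observations plus the value of its missing ones (Theorem~\ref{th:decomp}).
\item We deduce that, when $G$ is known, one index policy is nearly optimal for all horizons (Theorem~\ref{th:index}). The greedy policy is not (Remark~\ref{rem:greedy}).
\item Our main result is a policy that knows neither $G$ nor $h$ and has regret at most $n^{\epsilon}(n^{5/3}+n^{5/4}h^{1/4})$ (Theorem~\ref{th:ucb}). It makes no assumption on $G$, and it comes with a guarantee at each individual time after a short initial phase.
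\item We prove a lower bound of order $n^{5/3}+\sqrt{nh}/\log n$ (Theorem~\ref{th:lower}). The exponents of the two bounds agree for all $h\le n^{5/3}$ and at $h=n^3$. We do not determine the exponent between these horizons.
\end{itemize}

The central step is Lemma~\ref{lem:ci}. Once a coin has shown enough successes and failures, its posterior mean is locally close to a polynomial in the two counts. A single random path is rough enough to determine such a polynomial. The value of future observations can then be learned from past ones, however these were selected. Forced exploration is needed only for the remaining states, and $n^{2/3}$ coins suffice for it.

\section{Related Work}
Adaptive allocation for estimating several means has mostly been measured against the best static allocation for known variances \cite{antos,carpentier,aznag}, as in \cite{satsangi}. That benchmark estimates each mean from its own samples. The planner considered here can be far more accurate. For a finitely supported prior, for example, its error decays exponentially in the number of samples per coin.

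With a known prior, Medin et al.\ \cite{medin} allocate Bernoulli trials by pricing each trial and solving a stopping problem on the lattice of counts, with detailed results for Beta priors. We use the same stopping problem. Pricing a shared budget is Whittle's relaxation \cite{whittle}, and gradually lowering the price is a standard description of the Gittins index policy \cite{gittins,weber}. Optimality gaps of order $\sqrt n$ are familiar for such relaxations \cite{brown}. Sections~\ref{sec:stopping} and~\ref{sec:index} adapt these ideas to give bounds that are uniform in the prior and in time.

Competing with an oracle that knows the prior is the empirical Bayes problem of Robbins \cite{robbins}. Sharp regret bounds are known in some fixed designs \cite{polyanskiy}. Adusumilli, Gu and Tao \cite{adusumilli} obtain guarantees for adaptively collected Gaussian data. In these works the oracle receives the same data as the learner, whereas our planner also chooses its own data. For coins with a fixed number of tosses, the posterior mean is not identifiable, and Li and Yang \cite{li} quantify the resulting loss. The same missing moment underlies our lower bound. The closest earlier formulation is empirical Bayes with a sequential component \cite{laippala,gilliland}, in which problems are handled one after another at a given cost per observation. Here all coins share one budget and are scored at every step. We know of no earlier regret rate against the optimal planner in this setting.

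Our policy uses optimistic dynamic programming and a variance argument, as in reinforcement learning \cite{azar}. Regret bounds for learning Markovian bandits \cite{gast} assume observed rewards and repeated episodes, neither of which is available here. The exponent $2/3$ in our per-step bound has the same origin as in hard partial-monitoring games \cite{bartok}: comparing two good actions requires playing a third, bad one.

\section{Background}
We collect the standard facts used in the proofs. Throughout, $n$ is sufficiently large,
\[
\Lambda=\log n,\qquad B=\Lambda^2,
\]
and $\tO$ hides powers of $\Lambda$. Constants and thresholds on $n$ may depend on the parameter $\gamma$ of Section~\ref{sec:ucb}, but never on the prior or the horizon. An event holds \emph{with high probability} if it fails with probability at most $e^{-c\Lambda^2}$ for a constant $c>0$. We freely intersect $n^{O(1)}$ such events.

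\paragraph{Distances.} Let $\sigma(p)=\sqrt{p(1-p)}$, let $\kl$ be the Bernoulli relative entropy, and let $d=d(p,q)$ be the Euclidean distance between $(\sqrt p,\sqrt{1-p})$ and $(\sqrt q,\sqrt{1-q})$. Then
\begin{gather}
d^2\le \kl(p,q)\le (p-q)^2/\sigma(q)^2,\label{eq:kl}\\
|p-q|\le d,\qquad |\sigma(p)-\sigma(q)|\le d,\qquad |p-q|\le 2\sigma(q)d+d^2.\label{eq:hell}
\end{gather}
The second line follows by writing $p=\sin^2\alpha$ and $q=\sin^2\beta$, and using $|\sin(\alpha-\beta)|\le d$.

\paragraph{Concentration.} By Chernoff's bound and \eqref{eq:kl}, a binomial variable $Y$ satisfies
\begin{equation}\label{eq:binom}
\big|\sqrt Y-\sqrt{\E Y}\big|\le\Lambda
\end{equation}
with high probability. Next, let $\theta>0$ and let $X_u$ be martingale differences with $|X_u|\le1/\theta$. With high probability,
\begin{equation}\label{eq:mart}
\sum_{u\le t}X_u\le\theta\sum_{u\le t}\E[X_u^2\mid\text{past}]+B/\theta\qquad\text{for all }t.
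\end{equation}
This form of Freedman's inequality \cite{freedman} follows from $e^z\le1+z+z^2$ for $|z|\le1$ and the maximal inequality for nonnegative supermartingales.

\paragraph{Reversal.} Given that a coin shows $k$ successes in its first $s$ tosses, these tosses are distributed as independent Bernoulli$(k/s)$ variables conditioned on having sum $k$. This holds for every prior. The conditioning event has probability at least $1/(s+1)$, since $k$ is a mode. For $s\le n^4$, high-probability statements about the independent variables therefore transfer to the conditioned tosses.

\paragraph{Polynomials.} The Remez inequality \cite{borwein} gives $\max_{[-1,1]}|Q|\le(8/|A|)^D\sup_A|Q|$ for a real univariate polynomial $Q$ of degree at most $D$ and a measurable $A\subseteq[-1,1]$. Hence there is $c_D>0$ with the following property. If $Q$ has a coefficient of modulus at least $1$ and $0<\delta\le1$, then $\{z\in[-1,1]:|Q(z)|\le c_D\delta^D\}$ is a union of at most $D+1$ intervals of total length at most $\delta$.

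\section{Problem Setting}
The biases $p_1,\dots,p_n$ of the coins, also called \emph{arms}, are drawn independently from a prior $G$ on $[0,1]$. As in \cite{satsangi}, every arm is observed once at the outset. Then, for $t=0,\dots,h-1$:
\begin{enumerate}
\item the agent reports estimates $\hat p_{a,t}\in[0,1]$ and suffers the unobserved loss $\sum_a(p_a-\hat p_{a,t})^2$;
\item it makes pull number $t+1$, that is, it chooses an arm and observes a fresh toss of it.
\end{enumerate}
A policy $\pi$ chooses both estimates and arms from the history, possibly at random. Define
\[
\ell_t(G,\pi)=\E\sum_a(p_a-\hat p_{a,t})^2,\qquad L(G,h,\pi)=\sum_{t<h}\ell_t(G,\pi),
\]
and
\[
\ell_t^*(G)=\inf_\pi\ell_t(G,\pi),\qquad L^*(G,h)=\inf_\pi L(G,h,\pi).
\]
Thus $L^*$ is the optimal value of the POMDP. The quantity $\ell^*_t$ is the loss of a planner that cares only about time $t$, so $L^*\ge\sum_{t<h}\ell_t^*$. The \emph{regret} is
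\[
\Reg(G,h,\pi)=L(G,h,\pi)-L^*(G,h).
\]
We assume $n\le h\le n^3$ and write $m_t=1+t/n$ for the average number of observations per arm.

Call $G$ \emph{regular} if it dominates $n^{-10}$ times Lebesgue measure. Mixing a prior with the uniform distribution, with weight $n^{-10}$, makes it regular. By coupling, this changes $\ell_t$ by at most $n^{-8}$ for every policy. It therefore suffices to prove our upper bounds for regular priors, and we assume regularity in the proofs of Sections~\ref{sec:stopping}--\ref{sec:ucb}.

\section{From Loss Minimization to Optimal Stopping}\label{sec:stopping}
An arm with $k$ successes in $s\ge1$ observations is at \emph{state} $x=(s,k)$, of \emph{depth} $s$. Its possible next states are $x^1=(s+1,k+1)$ and $x^0=(s+1,k)$. We imagine all tosses drawn in advance, so that each arm has an infinite \emph{path} of states. Let $f(x)$ be the probability that a path contains $x$. Let $\E_x$ denote posterior expectation at $x$, and let $\mu(x)$ and $v(x)$ be the posterior mean and variance of the bias. For a function $F$ of the state, write
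\begin{gather*}
P_\alpha F(x)=\alpha F(x^1)+(1-\alpha)F(x^0),\qquad PF(x)=P_{\mu(x)}F(x),\\
\Var F(x)=\sigma(\mu(x))^2\big(F(x^1)-F(x^0)\big)^2.
\end{gather*}
The \emph{gain} of one observation is
\[
g=v-Pv=\Var\mu=v^2/\sigma(\mu)^2.
\]
Let $x_{a,t}$ be the state of arm $a$ after $t$ pulls, and let $y_u$ be the state from which pull $u$ is made. Under any policy the biases remain independent given the history. Hence pull $u$ succeeds with conditional probability $\mu(y_u)$, and
\begin{equation}\label{eq:pyth}
\ell_t(G,\pi)=\E\sum_a v(x_{a,t})+\E\sum_a\big(\hat p_{a,t}-\mu(x_{a,t})\big)^2.
\end{equation}

\begin{lemma}\label{lem:prior}
Let $x=(s,k)$ with $s\le n^4$, let $q=k/s$, and let $R=s\kl(q,p)$, where $p$ is the bias. Then $\E_xe^{R/(15\Lambda)}\le e$, and
\[
d(q,\mu(x))^2\le B/s,\qquad v(x)\le B/s,\qquad \sqrt{g(x)}\le B/s.
\]
\end{lemma}
\begin{proof}
By Bayes' rule and regularity, $\E_xe^R\le1/f(x)\le n^{10}(s+1)\le n^{15}$. Jensen's inequality gives the first claim, and hence $\E_xR^2=O(\Lambda^2)$. By \eqref{eq:kl}, \eqref{eq:hell} and convexity, both $d(q,\mu)^2$ and $v$ are at most $\E_xR/s$. For the last claim, assume $\mu\le1/2$ by symmetry. By the Cauchy--Schwarz inequality,
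\[
v^2\le\E_x(\sqrt p+\sqrt\mu)^2\cdot\E_x\big[(\sqrt p-\sqrt\mu)^2(p-\mu)^2\big]\le4\mu\,\E_xd(p,\mu)^4 .
\]
Thus $g\le8\,\E_xd(p,\mu)^4=O(\Lambda^2/s^2)$.
\end{proof}

Now charge a \emph{price} $\lambda$ for each observation. We always write
\[
M=\lambda^{-1/2},\qquad S_\lambda=\lceil BM\rceil.
\]
Let $W_\lambda(x)$ be the largest expected reduction in variance, net of charges, that a stopping rule can obtain from $x$ without passing depth $n^4$. Below that depth,
\[
W_\lambda=\max\{0,\ g-\lambda+PW_\lambda\}.
\]
The cost of making a pull when one should stop is $\Delta_\lambda=W_\lambda-(g-\lambda+PW_\lambda)$. It lies in $[0,\lambda]$ and vanishes where $W_\lambda>0$. Lemma~\ref{lem:prior} shows that $g\le\lambda$ from depth $S_\lambda$ on. Consequently, for $\lambda'\ge\lambda$,
\begin{equation}\label{eq:W}
0\le W_\lambda\le v\le B/s,\qquad W_\lambda=0\text{ if }s\ge S_\lambda,\qquad 0\le W_\lambda-W_{\lambda'}\le(\lambda'-\lambda)S_\lambda.
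\end{equation}

\begin{theorem}\label{th:decomp}
Fix a regular prior, a policy, and a price with $1\le M\le n^3$. With high probability, for all $t\le n^3$,
\[
\sum_av(x_{a,t})\le\ell_t^*+\sum_{u\le t}\Delta_\lambda(y_u)+\sum_aW_\lambda(x_{a,t})+\tO\Big(\frac{\sqrt n}{M}+\frac{\lambda t}{\sqrt n}\Big).
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a bound for all planners.} Let $J=v-W_\lambda$, the optimal cost of observing and then estimating. Then $PJ-J=\Delta_\lambda-\lambda\ge-\lambda$. Since $v\ge J$, Equation~\eqref{eq:pyth} gives
\begin{equation}\label{eq:dual}
\ell_t^*\ge n\,\E J(x_{1,0})-\lambda t.
\end{equation}
The rule that stops as soon as the depth is at least $M$ shows that $0\le J\le\lambda M+B/M\le2B/M$.

\emph{Step 2: concentration.} Let $\theta=M/(2B\sqrt n)$ and $F=J-\theta J^2$. As $\theta J\le n^{-1/2}$, we have $\Var F\le\Var J$ and
\[
PF-F\le(1-2\theta J)(PJ-J)-\theta\Var J\le\Delta_\lambda-\lambda+2\lambda/\sqrt n-\theta\Var F.
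\]
Applying \eqref{eq:mart} to the increments of $F$ along the pulls gives
\[
\sum_aF(x_{a,t})\le\sum_aF(x_{a,0})+\sum_{u\le t}\Delta_\lambda(y_u)-\lambda t+2\lambda t/\sqrt n+B/\theta.
\]
Now $0\le J-F\le2B/(M\sqrt n)$. By Hoeffding's inequality, $\sum_aJ(x_{a,0})\le n\E J(x_{1,0})+\tO(\sqrt n/M)$ with high probability. Substituting $v=J+W_\lambda$ and using \eqref{eq:dual} proves the claim.
\end{proof}

\section{Near-Optimality of the Index Policy}\label{sec:index}
All our policies run through the prices $\lambda_i=(1+1/n)^{-i}$, $i\ge0$. We write $\lambda^+=(1+1/n)\lambda$.

The \emph{index policy} knows the (regularized) prior and reports posterior means. At price $\lambda$ it repeatedly picks an arm with $W_\lambda>0$ and pulls it until $W_\lambda=0$. When no such arm remains, it moves to the next price. If that price is below $n^{-6}$, it keeps its estimates fixed and pulls arbitrarily from then on.

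\begin{theorem}\label{th:index}
For every prior and every $n\le h\le n^3$, the index policy has loss at most $\sum_{t<h}\ell_t^*+\tO(n^{3/2})$. In particular,
\[
\sum_{t<h}\ell_t^*(G)\le L^*(G,h)\le\sum_{t<h}\ell_t^*(G)+\tO(n^{3/2}).
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:decomp} to all $O(n\Lambda)$ prices at once. Suppose that pull $t$ is made at price $\lambda$ and takes its arm to depth $s_t$. Every pull so far was made where $W_\lambda>0$, so the sum of the $\Delta_\lambda$ is zero. Every other arm has $W_{\lambda^+}=0$, so \eqref{eq:W} gives $\sum_aW_\lambda(x_{a,t})\le\lambda S_\lambda+B/s_t$. No depth exceeds $S_\lambda$, so $m_t\le2BM$. Hence
\[
\sum_av(x_{a,t})\le\ell_t^*+\tO(\sqrt n/m_t)+B/s_t.
\]
Both $\sum_{t<h}1/m_t$ and $\sum_{1\le t<h}1/s_t$ are $O(n\Lambda)$. Finally, once the estimates are fixed, the posterior expected loss per step is $\sum_aJ\le2Bn/M=\tO(n^{-2})$.
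\end{proof}

\begin{remark}\label{rem:greedy}
Among adaptive policies, unlike the fixed sequences of \cite{satsangi}, looking ahead is necessary. Let $G$ put weights proportional to $1,18,171$ on $0,\frac12,1$. Then $g(1,0)<0.003$ and $0.005<g(1,1)<0.006$, and all states reachable from $(1,1)$ have smaller gain. With high probability, the policy that is greedy in $g$ gains less than $0.006$ in each of its first $n/2$ pulls.

On the other hand, $v(1,0)=0.0225$. Pulling such an arm until its first success, at most seven times, takes between $2$ and $2.5$ pulls on average and leaves expected variance below $0.002$. This gains more than $0.008$ per pull, and about $n/19$ arms start at $(1,0)$. So the greedy policy has $\ell_t-\ell_t^*=\Omega(n)$ for $n/20\le t\le n/10$. By Theorem~\ref{th:index}, its regret is $\Omega(n^2)$.
\end{remark}

\section{Confidence Intervals and the Optimistic Index Policy}\label{sec:ucb}
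We now remove the knowledge of $G$. Fix $\gamma\in(0,1)$ and set
\[
K=n^\gamma,\qquad D=\lceil100/\gamma\rceil,\qquad n_0=\lceil n^{2/3}\rceil.
\]
We write $X\lesssim X'$ when $X\le K^CX'$ for an absolute constant $C$. The first $n_0$ arms are \emph{scouts}, and they will be observed ahead of the others. A state $x=(s,k)$ is \emph{interior} if $\min(k,s-k)\ge K^2$, and is a \emph{boundary} state otherwise. For each $x$ we define a count $N(x)$ and a local estimate $Q_x$ of $\mu$ on $\{x,x^0,x^1\}$.

\paragraph{Interior states.} Put $q=k/s$, $b=\lfloor s/K\rfloor$ and $r=\sigma(q)\sqrt{s/K}$. Give a state $(s',k')$ the coordinates
\[
\xi=\frac{k'-qs'}{4\Lambda r},\qquad\zeta=\frac{s'-s}{b}.
\]
The \emph{box} of $x$ is the set of states with $|\xi|\le1$ and $-1\le\zeta\le0$. A path \emph{crosses} the box if its states at depths $s-b,\dots,s$ all lie in it. Let $N(x)$ be the number of arms that have so far been observed to cross it.

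If $N(x)=0$, set $Q_x\equiv q$. Otherwise let $Q_x$ be a polynomial in $(\xi,\zeta)$, of total degree at most $D$, that minimizes $\sum_u(z_u-Q_x(y_u))^2$. Here $z_u$ is the outcome of pull $u$, and the sum runs over all pulls made so far from states in the box.

\paragraph{Boundary states.} Let $Y(y)$ be the number of scouts whose path contains $y$, and let $N(x)=Y(x)$. For $y=(s',k')$ we have Robbins' identities \cite{robbins}
\begin{equation}\label{eq:robbins}
\mu(y)f(y)=\frac{k'+1}{s'+1}f(y^1),\qquad(1-\mu(y))f(y)=\frac{s'-k'+1}{s'+1}f(y^0).
\end{equation}
Accordingly, set
\[
Q_x(y)=\frac{(k'+1)Y(y^1)}{(k'+1)Y(y^1)+(s'-k'+1)Y(y^0)}
\]
if the denominator is at least $s'+1$, and $Q_x(y)=k'/s'$ otherwise. These quantities are available once all scouts have depth at least $s+2$.

\paragraph{The policy.} In both cases let $\hat\mu(x)$ be $Q_x(x)$ clipped to $[0,1]$. Define the estimated gain and the \emph{width}
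\[
\hat g(x)=\sigma(\hat\mu(x))^2\big(Q_x(x^1)-Q_x(x^0)\big)^2,\qquad w(x)=\frac{K^7}{1+N(x)}.
\]
Let $\bar g=(\sqrt{\hat g}+\sqrt w/s)^2$ and $I(x)=\{\alpha\in[0,1]:d(\alpha,\hat\mu(x))^2\le w(x)/s\}$. Set $\bar W_\lambda=0$ from depth $S_\lambda$ on, and at smaller depths set
\[
\bar W_\lambda(x)=\min\Big\{\frac Bs,\ \max\Big\{0,\ \bar g(x)-\lambda+\max_{\alpha\in I(x)}P_\alpha\bar W_\lambda(x)\Big\}\Big\}.
\]
Algorithm~\ref{alg} selects the arms. The reported estimate for a non-scout at state $x$ is the current $\hat\mu(x)$. Sample means are reported for the scouts, and for all arms until line~2 has been completed once. Each step takes a number of arithmetic operations polynomial in $n$.

\begin{algorithm}[t]
\caption{Optimistic index policy}\label{alg}
\begin{algorithmic}[1]
\Require number of arms $n$, parameter $\gamma$
\For{$\lambda=\lambda_0,\lambda_1,\dots$}
\State Pull each scout until its depth is $S_\lambda+2$
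\While{some non-scout $a$ has $\bar W_\lambda>0$, computed from the current data}
\State \emph{Episode:} keeping $\bar W_\lambda$ and the widths fixed, pull $a$ until $\bar W_\lambda=0$ at its state
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:ucb}
For every $\epsilon>0$ there is $\gamma$ such that, for all sufficiently large $n$, the optimistic index policy $\pi$ satisfies the following for every prior $G$ on $[0,1]$. For $2n^{2/3}\log^2n\le t\le n^3$,
\[
\ell_t(G,\pi)-\ell^*_t(G)\le n^\epsilon\Big(\frac{n^{2/3}}{m_t}+\frac{n^{1/2}}{m_t^{3/4}}\Big).
\]
For $n\le h\le n^3$,
\[
\Reg(G,h,\pi)\le n^\epsilon\big(n^{5/3}+n^{5/4}h^{1/4}\big).
\]
\end{theorem}

We first record a deterministic property. Suppose that pull $t\le n^3$ is made at price $\lambda$. Then every non-scout, except possibly the arm just pulled, is at a state $x=(s,k)$ with
\begin{equation}\label{eq:stopped}
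1/(1+N(x))\le2\lambda s^2.
\end{equation}
This is trivial for $\lambda=1$. Otherwise $\bar W_{\lambda'}(x)=0$ held at some earlier moment, with $\lambda'\in\{\lambda,\lambda^+\}$. So either $s\ge S_{\lambda'}$ or $w(x)/s^2\le\bar g(x)\le\lambda'$, and counts never decrease.

If the arm just pulled is a non-scout, it satisfied \eqref{eq:stopped} when its episode began. Since $N\le n$, every non-scout has depth at least $M/(2\sqrt n)$. Counting observations gives $M\le8n^{5/2}$. Thus only $O(n\Lambda)$ prices and depths below $n^3$ occur.

The proof of Theorem~\ref{th:ucb} rests on three lemmas. They show that the confidence intervals are valid, that their widths have a small sum, and that optimism causes few costly pulls.

\begin{lemma}\label{lem:ci}
With high probability, at all times $t\le n^3$ and all states $x=(s,k)$ with $s\le n^3$ at which the estimates are available,
\[
d(\hat\mu(x),\mu(x))^2\le w(x)/s,\qquad\big|\sqrt{\hat g(x)}-\sqrt{g(x)}\big|\le\sqrt{w(x)}/s.
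\]
Consequently $\bar W_\lambda\ge W_\lambda$.
\end{lemma}
\begin{proof}
The consequence follows by backward induction from \eqref{eq:W}, since $\bar g\ge g$ and $\mu(x)\in I(x)$. For the two inequalities it suffices to treat one state $x$.

In Steps 1--3, $x$ is interior. Write $\sigma_q=\sigma(q)$, so that $s\sigma_q^2\ge K^2/2$, $r^2\ge K/2$ and $\Lambda r=o(s\sigma_q^2)$. Every $y=(s',k')$ in the box has $|k'/s'-q|=o(\sigma_q^2)$. By Lemma~\ref{lem:prior} and \eqref{eq:hell}, both $\sigma(k'/s')$ and $\sigma(\mu(y))$ equal $(1+o(1))\sigma_q$. All polynomials have total degree at most $D$, and $\|Q\|$ is the largest modulus of a coefficient. We fix an $n^{-10}$-net of $\{\|Q\|=1\}$ of size $n^{O(1)}$.

\emph{Step 1: the posterior mean is nearly a polynomial.} Let $R$ be as in Lemma~\ref{lem:prior} and let $T=\log\frac p{1-p}-\log\frac q{1-q}$. Bayes' rule shows that, at a state with coordinates in $[-1,1]^2$,
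\begin{equation}\label{eq:tilt}
\mu=\frac{\E_x[pe^Z]}{\E_xe^Z},\qquad Z=4\Lambda r\,\xi\,T-\frac bs\,\zeta R.
\end{equation}
As a function of $T$, the quantity $R$ vanishes with its derivative at $0$, and its second derivative is $sp(1-p)\ge s\sigma_q^2e^{-|T|}$. Thus $R\ge1/(2e)$ at $|T|=1/(\sigma_q\sqrt s)\le1$. Convexity then gives $\sigma_q\sqrt s\,|T|\le1+6R$ everywhere.

It follows that $|Z|\le25\Lambda K^{-1/4}(1+R)$ for all complex $\xi,\zeta$ of modulus at most $K^{1/4}$. The exponential moment in Lemma~\ref{lem:prior} gives $\E_x|e^Z-1|=o(1)$. So the ratio in \eqref{eq:tilt} is holomorphic and bounded by $2$ on this polydisc. By Cauchy's estimates, its Taylor polynomial $Q^*$ of degree $D$ satisfies
\begin{equation}\label{eq:taylor}
|\mu-Q^*|=O(K^{-D/4})\le n^{-20}\qquad\text{on }[-1,1]^2.
\end{equation}
This square contains the box and the states $x^0,x^1$.

\emph{Step 2: every crossing determines every polynomial.} We claim that, with high probability, every path that crosses the box satisfies
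\begin{equation}\label{eq:design}
b\,\|Q\|^2\le\tO(1)\sum_yQ(y)^2\qquad\text{for all }Q,
\end{equation}
where $y$ ranges over its states at depths $s-b,\dots,s-1$.

Condition on the path containing a state $(s,k'')$ of the box. By reversal, we may generate the path backwards from there with independent Bernoulli$(k''/s)$ tosses. Let $\nu=\lceil B\rceil$ and $\beta=\lfloor b/\nu\rfloor$. Fix $Q$ in the net and an offset $o\in\{0,\dots,\beta-1\}$. Consider the depths $s-o-i\beta$ for $1\le i<\nu$, and let $\zeta_i$ be their coordinates. These are spaced at least $1/(2\nu)$ apart.

Write $Q=\sum_jc_j(\zeta)\xi^j$, and choose $j$ so that $c_j$ has a coefficient of modulus $1$. The Remez bound with $\delta=1/10$ shows that $|c_j(\zeta_i)|$ exceeds a positive constant for all but $\nu/5+D+1$ indices $i$. This leaves at least $\nu/2$ indices.

For each of these, apply the Remez bound to $Q(\cdot,\zeta_i)$ with $\delta=\Lambda^{-3}$. For a constant $c>0$, at most $4r/\Lambda^2+D+1$ states of the box at this depth have $|Q|\le c\Lambda^{-3D}$. Given the backward path up to the previous chosen depth (depth $s$ if $i=1$), the next increment is binomial with at least $\beta$ trials. Each of its values has probability $O(1/(\sigma_q\sqrt\beta))=O(\Lambda/r)$. So the conditional probability of landing in one of these states is at most $1/2$.

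Therefore, except with probability $2^{-\nu/2}$, the path either leaves the box or has $|Q|>c\Lambda^{-3D}$ at one of the chosen depths. Take a union bound over the net, the offsets, $k''$ and the arms. The $\beta$ offsets use disjoint sets of depths, so the sum in \eqref{eq:design} is at least $\beta c^2\Lambda^{-6D}/4$ whenever $\|Q\|=1$. This proves the claim. It concerns the paths drawn in advance, so it holds whichever of them the policy reveals.

\emph{Step 3: regression.} Let $|Q|_t^2=\sum_uQ(y_u)^2$, where sums run over the pulls from the box up to time $t$. Apply \eqref{eq:mart} to $\pm Q(y_u)(z_u-\mu(y_u))$, for all $Q$ in the net and all dyadic $\theta\in[n^{-10},(D+1)^{-2}]$. Optimizing over $\theta$ and extending from the net gives, with high probability,
\[
\Big|\sum_uQ(y_u)\big(z_u-\mu(y_u)\big)\Big|=\tO\big(\sigma_q|Q|_t+\|Q\|\big)\qquad\text{for all }Q\text{ and }t\le n^3.
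\]
If $N=N(x)$ is zero, the lemma follows from Lemma~\ref{lem:prior}. Otherwise take $Q=Q_x-Q^*$. The normal equations and \eqref{eq:taylor} give
\[
|Q|_t^2=\sum_uQ(y_u)\big(z_u-Q^*(y_u)\big)=\tO\big(\sigma_q|Q|_t+\|Q\|\big).
\]
By \eqref{eq:design}, $\|Q\|=\tO(|Q|_t/\sqrt{Nb})$. Since $\sigma_q\sqrt b\ge1$, we obtain $|Q|_t=\tO(\sigma_q)$ and hence
\[
\|Q_x-Q^*\|=\tO\big(\sigma_q\sqrt{K/(sN)}\big).
\]
By \eqref{eq:kl} and \eqref{eq:taylor}, $d(\hat\mu,\mu)=\tO(\sqrt{K/(sN)})$ at $x$. The states $x^0,x^1$ differ only by $1/(4\Lambda r)$ in $\xi$. So $Q_x(x^1)-Q_x(x^0)$ estimates $\mu(x^1)-\mu(x^0)$ within $\tO(K/(s\sqrt N))$. Finally, by \eqref{eq:hell} and $\sqrt g\le B/s$,
\[
\big|\sqrt{\hat g}-\sqrt g\big|\le\tO\Big(\frac K{s\sqrt N}\Big)+d(\hat\mu,\mu)\frac{\sqrt g}{\sigma(\mu)}=\tO\Big(\frac K{s\sqrt N}\Big).
\]
This proves the lemma for interior states.

\emph{Step 4: boundary states.} By symmetry assume $k<K^2$. Work on the event that \eqref{eq:binom} holds for all the counts $Y$. Let $y=(s',k')\in\{x,x^0,x^1\}$ and $A(y)=\sqrt{1+n_0f(y)}$. Lemma~\ref{lem:prior} gives $\mu(y)\le3K^2/s$. Compare the vectors
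\[
\mathbf a=\sqrt{n_0f(y)}\,\big(\sqrt{\mu(y)},\sqrt{1-\mu(y)}\big),\qquad
\hat{\mathbf a}=\Big(\sqrt{\tfrac{k'+1}{s'+1}Y(y^1)},\sqrt{\tfrac{s'-k'+1}{s'+1}Y(y^0)}\Big).
\]
By \eqref{eq:robbins}, each coordinate differs by at most $\Lambda$, and the first by at most $2K\Lambda/\sqrt s$.

If $|\hat{\mathbf a}|<1$, then $A(y)=\tO(1)$ and $Q_x(y)=k'/s'$, so Lemma~\ref{lem:prior} applies. Otherwise $A(y)=\tO(|\hat{\mathbf a}|)$. In this case $d(Q_x(y),\mu(y))$ is at most $\sqrt2$ times the sine of the angle between the two vectors, and this sine is at most $(2K\Lambda/\sqrt s+\Lambda\sqrt{\mu(y)})/|\hat{\mathbf a}|$. In both cases, using \eqref{eq:hell} for the second bound,
\[
d(Q_x(y),\mu(y))=\tO\Big(\frac K{\sqrt s\,A(y)}\Big),\qquad|Q_x(y)-\mu(y)|=\tO\Big(\frac{K^2}{sA(y)}\Big).
\]
In particular $Q_x(y)=\tO(K^2/s)$. Equation~\eqref{eq:robbins} also gives $A(x^z)\ge\sigma(\mu(x))A(x)$ for $z=0,1$. Therefore
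\[
\big|\sqrt{\hat g}-\sqrt g\big|\le d(\hat\mu,\mu)\,|Q_x(x^1)-Q_x(x^0)|+\sigma(\mu(x))\sum_{z=0,1}|Q_x(x^z)-\mu(x^z)|=\tO\Big(\frac{K^3}{sA(x)}\Big).
\]
Since $1+N(x)=\tO(A(x)^2)$, the lemma follows.
\end{proof}

For a price $\lambda$, define
\begin{equation}\label{eq:scales}
H=\sqrt M+n^{1/3},\qquad s_0=M\sqrt{H/n},\qquad\text{so that}\qquad\lambda ns_0=\frac H{s_0}=\frac{\sqrt{nH}}M.
\end{equation}

\begin{lemma}\label{lem:count}
With high probability, at every time $t\le n^3$, with $\lambda$ the current price:
\begin{enumerate}
\item[(i)] for each depth $s$, $\sum_uw(y_u)\lesssim H$, where the sum is over the episode pulls made so far from depth $s$, and each width is the one fixed for that episode;
\item[(ii)] the current widths satisfy $\sum_aw(x_{a,t})\lesssim H$, where the sum is over the non-scouts.
\end{enumerate}
\end{lemma}
\begin{proof}
We cover the states of depth at most $S_\lambda$ by cells and bound the contribution of each cell. Every arm contributes at most one term to each sum.

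\emph{Case 1: interior states.} Cut the range of $\log s$ into intervals of length $1/(2K)$, and the range of $\arcsin\sqrt{k/s}$ into intervals of length $1/(3\sqrt{KS_\lambda})$. This gives $\tO(K^{3/2}\sqrt M)$ cells. Let $x,x'$ be interior states in one cell with $s\le s'$, and use primes for the parameters of $x'$. Then $s'-s\le s/K$ and $d(q,q')\le1/(3\sqrt{Ks})\le\sigma(q)$. By \eqref{eq:hell}, $|q-q'|\le r/s$ and $r'\le3r$.

By reversal and Bernstein's inequality, the following holds with high probability. Whenever a path contains an interior state $x'$, its success count at each depth $i\in[s'-2s'/K,s']$ is within $\Lambda r'$ of $q'i$. For $s-b\le i\le s$, this count is then within $\Lambda r'+r\le4\Lambda r$ of $qi$. So an arm that has visited $x'$ is counted in $N(x)$.

Order the terms of a cell by time in (i), and by decreasing depth in (ii). In (i), the earlier terms come from other arms and hence from earlier episodes. In both orders the $j$-th term has $1+N\ge j$. Each cell therefore contributes $O(K^7\Lambda)$.

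\emph{Case 2: boundary states.} By symmetry consider $k<K^2$. For each such $k$, cut the range of $\log s$ into intervals of length $1/(12K^2)$. This gives $\tO(K^4)$ cells $\{(s,k):s_1\le s\le s_2\}$ with $s_2-s_1\le s_1/(6K^2)$.

In such a cell $\mu\le3K^2/s_1$, so a path that enters it contains $(s_2,k)$ with probability at least $1/2$. Given $(s_2,k)$, each earlier toss is a success with probability $k/s_2$. So the path contains any given state $x$ of the cell with conditional probability at least $1/2$. The probability of entering the cell is thus at most $4f(x)$.

By \eqref{eq:binom}, the number of paths that enter the cell is $\tO(1+nf(x))=\tO(n^{1/3}(1+N(x)))$ for every $x$ in it. Each cell therefore contributes $\tO(K^7n^{1/3})$.
\end{proof}

Summing estimation errors over all pulls would be too crude, because early pulls have gains far above the current price. The next lemma charges errors only after an episode has reached a state at which it should have stopped.

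\begin{lemma}\label{lem:over}
With high probability, whenever pull $t\le n^3$ is made at price $\lambda$,
\[
\sum_{u\le t}\Delta_\lambda(y_u)\lesssim\sqrt{nH}/M.
\]
\end{lemma}
\begin{proof}
By a union bound we may fix $\lambda$. Write $W=W_\lambda$ and $\Delta=\Delta_\lambda$. As $\Delta\le\lambda$, pulls of scouts contribute $\tO(n^{2/3}/M)$, and pulls from depths below $s_0$ contribute at most $\lambda ns_0$. Both are within the claimed bound.

In an episode at a price $\lambda'\ge\lambda$, let the \emph{tail} consist of the first pull from a state with $s\ge s_0$ and $W=0$, together with all later pulls of that episode. The pulls not yet accounted for either lie in a tail or have $\Delta=0$. Let $\bar W$ be the function $\bar W_{\lambda'}$ fixed for the episode, and define
\[
U=\max\{\bar W-W,0\},\qquad\rho=\frac{s_0}s,\qquad\theta=\frac{s_0}{4B},\qquad\Phi=(U+\theta U^2)-(\rho W-\theta W^2).
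\]
In a tail, $\theta U$ and $\theta W$ are at most $\rho/4\le1/4$. We work on the events of Lemmas~\ref{lem:ci} and~\ref{lem:count}.

\emph{Step 1: the error of one pull.} At the state of a tail pull, $\bar W>0$. So $\bar W\le\bar g-\lambda+P_\alpha\bar W$ for some $\alpha\in I(x)$. Subtracting $W=g-\lambda+PW+\Delta$ and using $\bar W\le W+U$ gives
\begin{equation}\label{eq:U}
U+\Delta\le PU+\mathcal E,\qquad\mathcal E=(\bar g-g)+|(P_\alpha-P)W|+|(P_\alpha-P)U|.
\end{equation}
This also holds when $\bar W<W$, because then $U=\Delta=0$.

By Lemma~\ref{lem:ci},
\[
\bar g-g\le\frac{4\sqrt{gw}}s+\frac{4w}{s^2}\le\frac{\rho g}4+\frac{20w}{s_0s}.
\]
Also $d=d(\alpha,\mu)$ satisfies $d^2\le4w/s$. For $F\in\{U,W\}$, Equation~\eqref{eq:hell} gives
\[
|(P_\alpha-P)F|\le2d\sqrt{\Var F}+\frac{d^2B}s\le\frac\theta4\Var F+O\Big(\frac{Bw}{s_0s}\Big).
\]
With $\mathcal V=\Var U+\Var W$, we conclude that $\mathcal E\le\frac14(\rho g+\theta\mathcal V)+O(Bw/(s_0s))$.

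\emph{Step 2: the drift of $\Phi$.} By \eqref{eq:U},
\[
P(U+\theta U^2)-(U+\theta U^2)\ge(1+2\theta U)(PU-U)+\theta\Var U\ge\Delta-\tfrac32\mathcal E+\theta\Var U.
\]
The weight $\rho$ decreases with depth, $PW-W\le\lambda-g$, and $\rho/2\le\rho-2\theta W\le\rho$. Hence
\begin{align*}
P(\rho W-\theta W^2)-(\rho W-\theta W^2)&\le(\rho-2\theta W)(PW-W)-\theta\Var W\\
&\le\rho\lambda-\tfrac12\rho g-\theta\Var W.
\end{align*}
Subtracting these inequalities and inserting the bound on $\mathcal E$ gives
\begin{equation}\label{eq:drift}
P\Phi-\Phi\ge\Delta-\rho\lambda+\tfrac12\theta\mathcal V-O\Big(\frac{Bw}{s_0s}\Big).
\end{equation}

\emph{Step 3: telescope.} At a fixed depth, $\Phi$ is $\frac32$-Lipschitz in $U$ and $1$-Lipschitz in $W$. So $\Var\Phi\le4\mathcal V$ and $|\Phi(x^1)-\Phi(x^0)|\le1/\theta$, whether or not the confidence intervals hold. Both $\Phi$ and membership in a tail are determined before each pull. Thus \eqref{eq:mart}, with parameter $\theta/8$, gives with high probability
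\[
\sum_{\text{tail pulls}}(P\Phi-\Phi)\le\sum_{\text{tails}}\big(\Phi(\text{end})-\Phi(\text{start})\big)+\frac\theta2\sum_{\text{tail pulls}}\mathcal V+\frac{8B}\theta.
\]
At the start of a tail, $W=0$ and so $\Phi\ge0$. At the end of a completed episode, $U=0$ and so $\Phi\le0$. At most one episode is unfinished, and there $\Phi\le1/\theta$. Combining this with \eqref{eq:drift} and Lemma~\ref{lem:count}(i),
\[
\sum_{\text{tail pulls}}\Delta\le\sum_{\text{tail pulls}}\Big(\frac{\lambda s_0}s+O\Big(\frac{Bw}{s_0s}\Big)\Big)+\frac{9B}\theta\lesssim\lambda ns_0+\frac H{s_0}.
\]
The claim follows from \eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ucb}]
Work on the events of Lemmas~\ref{lem:ci}--\ref{lem:over}, and of Theorem~\ref{th:decomp} for all prices. Their complement contributes at most $ne^{-c\Lambda^2}$ to $\ell_t$. Let $t\ge2Bn^{2/3}$, so that line~2 has been completed at least once, and let $\lambda$ be the price of pull $t$. For each arm we bound
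\[
W_\lambda(x_{a,t})+\big(\hat p_{a,t}-\mu(x_{a,t})\big)^2.
\]

\emph{Scouts.} Each scout has depth at least $BM/2$. By Lemma~\ref{lem:prior}, the scouts contribute at most $4n_0/M$.

\emph{The arm just pulled.} If it is a non-scout, its depth $s$ is at least $M/(2\sqrt n)$. By \eqref{eq:W} and Lemma~\ref{lem:ci}, it contributes at most $(B+K^7)/s\lesssim\sqrt n/M$.

\emph{The other arms.} These have $W_{\lambda^+}=0$. This is trivial if $\lambda=1$, and otherwise follows from optimism, since $\bar W_\lambda$ or $\bar W_{\lambda^+}$ has vanished at their current states. By \eqref{eq:W}, their values of $W_\lambda$ sum to at most $\lambda S_\lambda\le2B/M$. The squared prediction error of each is at most $w/s$. By \eqref{eq:stopped}, the errors of those with $s<s_0$ sum to at most $2K^7\lambda ns_0$. By Lemma~\ref{lem:count}(ii), the errors of the rest sum to $\lesssim H/s_0$.

All of these terms are $\lesssim\sqrt{nH}/M$. No depth exceeds $S_\lambda+2$, so $m_t\le2BM$ and $\lambda t/\sqrt n\le2B\sqrt n/M$. Theorem~\ref{th:decomp} and Lemma~\ref{lem:over} now give
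\[
\sum_a\Big[v(x_{a,t})+\big(\hat p_{a,t}-\mu(x_{a,t})\big)^2\Big]-\ell_t^*\lesssim\frac{\sqrt{nH}}M\le\frac{n^{2/3}}M+\frac{n^{1/2}}{M^{3/4}}\lesssim\frac{n^{2/3}}{m_t}+\frac{n^{1/2}}{m_t^{3/4}}.
\]
The right side is deterministic. Taking expectations and using \eqref{eq:pyth} bounds $\ell_t-\ell_t^*$.

For the regret, use $L^*\ge\sum_{t<h}\ell_t^*$. The initial steps cost $\tO(n^{5/3})$ in total, while
\[
\sum_{t<h}m_t^{-1}=O(n\Lambda),\qquad\sum_{t<h}m_t^{-3/4}=O(n^{3/4}h^{1/4}).
\]
The hidden factor is $n^{C\gamma}$ with $C$ absolute, so it remains to choose $\gamma<\epsilon/C$.
\end{proof}

\section{Lower Bounds}
\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$, all $n\le h\le n^3$ and every policy $\pi$, even one that knows $h$,
\[
\sup_G\Reg(G,h,\pi)\ge c\max\big\{n^{5/3},\ \sqrt{nh}/\log n\big\}.
\]
\end{theorem}
\begin{proof}
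By Theorem~\ref{th:index}, the regret is at least $\sum_{t<h}(\ell_t-\ell_t^*)-\tO(n^{3/2})$. Every term of the sum is nonnegative, so it suffices to bound it over a suitable range of times.

\emph{Step 1: two priors.} Let $\delta=n^{-1/3}$, and let $G_\pm$ have density
\[
1\pm\delta\,(20p^3-30p^2+12p-1).
\]
This shifted Legendre polynomial is bounded by $1$ in modulus on $[0,1]$. It is orthogonal to $1,p,p^2$, and its inner product with $p^3$ is $1/140$. Under both priors, the first two tosses of an arm therefore have the same law, with $\mu(1,1)=2/3$ and $\mu(1,0)=1/3$. However,
\[
v(1,1)=\frac1{18}\pm\frac\delta{70},\qquad v(1,0)=\frac1{18}\mp\frac\delta{70},\qquad g(1,1)-g(1,0)=\pm\frac\delta{70}.
\]
Under the uniform prior, $g=\mu(1-\mu)/(s+3)^2$. This equals $1/72$ at depth one and is at most $1/100$ at larger depths. Under $G_\pm$, every posterior density changes by a factor $1+O(\delta)$, and hence so do $\mu$, $1-\mu$, $v$ and $g$.

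Let $g^*$ be the larger of the two gains at depth one. A pull from the other state of depth one falls short of $g^*$ by $\delta/70$. A pull from a larger depth falls short by at least a positive constant. With probability at least $1-e^{-n/8}$, at least $n/4$ arms start at the better state, and a planner can pull each of these once. So for $t\le n/4$,
\begin{equation}\label{eq:short}
\ell_t-\ell_t^*\ge\E\sum_{u\le t}\big(g^*-g(y_u)\big)-o(1).
\end{equation}

\emph{Step 2: telling them apart is costly.} Among the first $T=\lfloor n/8\rfloor$ pulls, let $T_1$ count those from $(1,1)$, and let $T_2$ count those from depth at least two. Only the latter have different outcome laws under the two priors. By \eqref{eq:kl} and the chain rule, the relative entropy between the two laws of the history up to time $T$ is $O(\delta^2\E_+T_2)$.

Fix a small constant $c_1>0$. If $\E_+T_2\ge c_1n^{2/3}$, the expected shortfall under $G_+$ is $\Omega(n^{2/3})$. Otherwise Pinsker's inequality bounds the total variation distance by $1/2$, so
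\[
\E_+[T-T_1]+\E_-T_1\ge T/2.
\]
Then the expected shortfall is $\Omega(\delta n)=\Omega(n^{2/3})$ under one of the priors. In either case there is a prior under which the right side of \eqref{eq:short} is $\Omega(n^{2/3})$ for all $T\le t\le n/4$. Summing gives regret $\Omega(n^{5/3})$.

\emph{Step 3: long horizons.} For the second bound we may assume $h\ge n^{7/3}$. We use Assouad's method \cite{tsybakov}. Let $A=\lfloor\sqrt{h/n}/\Lambda\rfloor\le n/\Lambda$, and now let $\delta=c_2\sqrt{A/h}$ for a small constant $c_2\le1/8$. For $\omega\in\{-1,1\}^A$, let $G_\omega$ be uniform on the points
\[
\frac14+\frac i{2A}+\delta\omega_i,\qquad i=1,\dots,A.
\]
Since $A^3\le h$, these points lie in $[1/8,7/8]$ and are at least $1/(4A)$ apart. Let $h/2\le t<h$. A planner that uses round robin and reports the point nearest to each sample mean has loss at most $2ne^{-\Lambda^2/64}$, by Hoeffding's inequality. So $\ell_t^*$ is negligible.

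Draw $\omega$ uniformly, and reveal to the learner the label $i$ of each arm. By the Chebyshev and Markov inequalities, with probability at least $1/2$ there are at least $3A/4$ labels that each have at least $n/(2A)$ arms. Fix such a labeling. At most $2h$ observations are made in total. So at least $A/2$ labels receive at most $4h/A$ observations in expectation, averaged over $\omega$.

For such a label, the relative entropy between the histories under $\omega$ and under $\omega$ with $\omega_i$ flipped is $O(\delta^2h/A)=O(c_2^2)$ on average. For small $c_2$, the laws of the history given $\omega_i=1$ and $\omega_i=-1$ are therefore within total variation $1/2$. Each arm with this label then has expected squared error at least $\delta^2/2$.

At least $A/4$ labels have both properties. The average of $\ell_t$ over $\omega$ is thus at least $n\delta^2/32$. Summing over $h/2\le t<h$, some $G_\omega$ has regret $\Omega(nA)=\Omega(\sqrt{nh}/\log n)$.
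\end{proof}

\section{Discussion and Future Work}
Theorems~\ref{th:ucb} and~\ref{th:lower} together give
\[
\inf_\pi\sup_G\Reg(G,h,\pi)=n^{5/3+o(1)}\qquad\text{uniformly for }n\le h\le n^{5/3}.
\]
They also show that, for $h=n^\alpha$ with $1\le\alpha\le3$, regret $n^{2-\Omega(1)}$ is attainable if and only if $\alpha<3$. For these horizons, the worst-case cost of lacking the model is polynomially smaller than the worst-case cost of acting greedily with the model in hand.

The exponent of the minimax regret for $n^{5/3}<h<n^3$ remains open, as does the removal of the factor $n^\epsilon$. Our constants are not optimized, and we make no claim about performance at moderate $n$. It would also be interesting to prove the same bounds for a fixed vector of biases, against a planner that knows the vector up to a random permutation.

\end{document}
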